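\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\MI}{\mathcal{I}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Hess}{Hess}

\title{Gaussian bulk eigenvectors and the limits of spectral clustering in directed networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the adjacency matrix of the directed stochastic block model with bounded mean degree. We classify the limiting distributions of the entries of all its eigenvectors with eigenvalue away from zero. Outside the Kesten--Stigum circle, the entries follow the law of a branching martingale. On the circle and inside it, they follow a centered, possibly degenerate, Gaussian scale mixture, whose scale depends only on the unlabelled geometry around the node. This gives a converse to the Master Theorem of Coste and Stephan for block models: only the outliers correlate with the clusters. In degree-balanced models, no continuous statistic of the entries of a bulk eigenvector separates the clusters either. We also find the exact radius below which all approximate eigenvectors are localized.
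\end{abstract}

\section{Introduction}

A spectral clustering algorithm keeps a handful of eigenvectors and discards all the others. For directed networks, Coste and Stephan \cite{CS} showed that good eigenvectors can be read from the raw adjacency matrix, even when the mean degree is bounded. Each eigenvalue of the expected matrix beyond a Kesten--Stigum threshold produces an outlier, whose eigenvector is correlated with the clusters. They also found the limiting law of the entries of these eigenvectors, and observed that it resembles a Gaussian mixture without being one.

This accounts for $O(1)$ eigenvectors out of $n$, and it does not tell whether the threshold is a real limit of the method. An informative eigenvector might survive inside the bulk of the spectrum. A bulk eigenvector might also have the same mean on all clusters but different variances, which the Gaussian mixture clustering of \cite{CS} would detect. Our aim is to settle these questions by describing the whole nonzero spectrum. The answer is short: \emph{every eigenvector which is not an outlier is Gaussian noise, with a variance set by the unlabelled graph}.

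\paragraph{Eigenvectors of directed networks: overview and related work.}
We work with the following model.

\begin{definition}
Fix an $r\times r$ matrix $F$ with positive entries, and labels $\sigma:[n]\to[r]$ with $|\sigma^{-1}(i)|/n\to\omega_i>0$. The directed graph $G$ contains each edge $(x,y)$ independently with probability $F_{\sigma(x),\sigma(y)}/n$. Its adjacency matrix is $A$.
\end{definition}

The model of \cite{CS} has left and right labels; it is covered by taking their pair as the label.

At bounded degree, the outliers of $A$ and their eigenvectors were studied by the trace method \cite{BLM,BCN,CS}. The eigenvalues in the bulk have been reached more recently, in the one-block case. Sah, Sahasrabudhe and Sawhney \cite{SSS} proved that their empirical distribution converges, and Coste and Zhu \cite{CZ} that the outer radius of the limit is the square root of the mean degree.

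Much less is known on bulk eigenvectors. Delocalization results are available for growing degree \cite{AT}, and for regular digraphs of large degree \cite{LLTTY}. In the physics literature, the cavity method predicts a distributional equation for the eigenvector entries at the outliers and at the edge \cite{MNR,MN}. We know of no result giving the law of the entries inside the bulk at bounded degree.

The closest work concerns undirected graphs. Backhausz and Szegedy \cite{BS} proved that every approximate eigenvector of a random regular graph has asymptotically Gaussian entries, possibly with variance zero. They prove an entropy inequality by counting, and identify its solutions by a heat flow. We borrow this strategy. Their argument uses the full symmetry of the regular tree. Here the limiting tree is random, its operator is not normal, and the conclusion fails at the outliers.

\paragraph{Contributions.}
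We prove a Classification Theorem for the entries of all eigenvectors of $A$ with eigenvalue away from zero. We identify the variance of the Gaussian entries, and the radius below which it must vanish. We deduce that the threshold of \cite{CS} is sharp, including at criticality, and that in degree-balanced models it remains sharp for nonlinear statistics of an eigenvector. The main new idea is that the resolvent defines a fractional matching between the rows and the columns of $A-\lambda$. Its weights are exactly the exponents for which the sharp Young inequality meets the entropy inequality.

\paragraph{Notations.}
Vectors are functions on the nodes, $|u|$ is the Euclidean norm, and $u_S$ is the restriction of $u$ to $S$. Eigenvectors are right eigenvectors; transposing $F$ gives the results for left ones. A complex Gaussian variable is any Gaussian vector in $\mathbb{R}^2$, possibly degenerate. It is \emph{circular} if its law is rotation invariant. We write $H$ for discrete and differential entropy, and $\MI$ for mutual information. Constants $C$ may change from line to line.

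\section{The Classification Theorem}

Let $M=F\diag(\omega)$ and $M^-=F^{\top}\diag(\omega)$. They have the same Perron eigenvalue $\rho$, and we assume $\rho>1$. An eigenvalue $\nu$ of $M$ is \emph{informative} if $|\nu|^2>\rho$. This is the threshold of \cite{CS}.

The graph $G$ converges locally to the following labelled directed tree $(T,o)$. The root has label $i$ with probability $\omega_i$. A node with label $i$ receives $\mathrm{Poi}(M_{ij})$ new out-neighbours and $\mathrm{Poi}(M^-_{ij})$ new in-neighbours with label $j$, all independently. We write $\PP_i$ for the law given $\sigma(o)=i$. The \emph{children} of a node are its out-neighbours; \emph{descendants} and \emph{ancestors} refer to directed paths.

Let $S_k$ be the set of descendants of $o$ at distance $k$. By \cite{KS}, the limits
\[
W=\lim_{k}\rho^{-k}|S_k|,\qquad Z_f=\lim_k\lambda^{-k}\sum_{y\in S_k}f(\sigma(y))
\]
exist in $L^2$, the second one whenever $Mf=\lambda f$ and $|\lambda|^2>\rho$.

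\begin{definition}
The \textbf{histogram} of a unit vector $u\in\C^n$ is the probability measure $\frac1n\sum_x\delta_{(\sigma(x),\sqrt n\,u(x))}$ on $[r]\times\C$.
\end{definition}

\begin{theorem}[Classification Theorem]\label{thm:main}
There are nonnegative integrable functions $(v_s)_{0<s\le\sqrt\rho}$ of the \emph{unlabelled} rooted tree with the following property. For $\lambda\ne0$, let $\mathscr L_\lambda$ be the set of laws of the pairs $(\sigma(o),X)$ with $\E|X|^2\le1$, where
\begin{enumerate}
\item if $|\lambda|^2>\rho$, then $X=Z_f$ with $Mf=\lambda f$ (so $X=0$ unless $\lambda$ is informative);
\item if $|\lambda|^2\le\rho$, then $X=\sqrt{v_{|\lambda|}}\,\xi$, where $\xi$ is a centered complex Gaussian, independent of the labelled tree, and circular if $\lambda\notin\mathbb R$.
\end{enumerate}
Let $K\subset\C\setminus\{0\}$ be compact, $\varepsilon>0$ and $\delta_n\to0$. With probability going to $1$, for every $\lambda\in K$ and every unit vector $u$ with $|(A-\lambda)u|\le\delta_n$, the histogram of $u$ is within L\'evy--Prokhorov distance $\varepsilon$ of $\mathscr L_{\lambda'}$ for some $\lambda'\in K$ with $|\lambda'-\lambda|\le\varepsilon$.
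\end{theorem}

In the second case, all eigenvectors with eigenvalue of modulus $s$ share one variance profile $v_s$. To describe it, let $q_i$ be the $\PP_i$-probability that $o$ has finitely many ancestors, and let $\rho_*$ be the Perron eigenvalue of $M\diag(q)$. It is also the Perron eigenvalue of $M^-\diag(q)$, the mean matrix of the ancestor process conditioned on extinction. Hence $\rho_*<1$. With one block and mean degree $d$, it is the solution in $(0,1)$ of $\rho_*e^{-\rho_*}=de^{-d}$.

\begin{theorem}[Variance profile]\label{thm:profile}
The functions $v_s$ can be chosen as follows.
\begin{enumerate}
\item $v_{\sqrt\rho}=W$.
\item If $s^2\le\rho_*$, then $v_s=0$. Thus every approximate eigenvector at such a modulus carries all but $o(1)$ of its mass on $o(n)$ nodes.
\item If $\rho_*<s^2<\rho$, then $v_s>0$ exactly when $o$ has infinitely many descendants. Under $\PP_i$, it has the law of $\alpha_i$ in a solution of
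\begin{equation}\label{eq:rde}
\alpha_i\overset{d}{=}\frac{a_i}{s^2+a_ib_i},\qquad \beta_i\overset{d}{=}\frac{b_i}{s^2+a_ib_i}.
\end{equation}
Here $a_i$ is the sum over $j$ of $\mathrm{Poi}(M_{ij})$ copies of $\alpha_j$, and $b_i$ is the sum over $j$ of $\mathrm{Poi}(M^-_{ij})$ copies of $\beta_j$, all variables being independent. For each $\lambda$ of modulus $s$, some approximate eigenvectors have a limit with $\xi\neq0$.
\end{enumerate}
\end{theorem}

The radius $\sqrt{\rho_*}$ has a simple meaning. Nodes lying $k$ steps upstream of the giant strongly connected component have density of order $\rho_*^k$, and the eigenvalue equation multiplies their squared entries by $|\lambda|^{-2k}$.

\begin{remark}[Comments on the statement]
The origin must be excluded. Every vector supported on the nodes without in-neighbours is in the kernel of $A$, and these nodes form a positive fraction of each block.

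As in \cite{BS}, the variance of $\xi$ may vanish. We do not prove that exact eigenvectors are delocalized in the annulus $\rho_*<|\lambda|^2<\rho$. The theorem gives the law of their delocalized part.
\end{remark}

An overview of the proof is in Appendix \ref{app:overview}. It does not use the results of \cite{CS}.

\section{Consequences for community detection}

\subsection{A converse to the Master Theorem}

\begin{corollary}\label{cor:lin}
Let $\varphi$ be deterministic, with $\max_x|\varphi(x)|=O(n^{-1/2})$, and let $\delta>0$. Then $\langle\varphi,u\rangle\to0$ in probability, uniformly over the unit eigenvectors $u$ of $A$ whose eigenvalue is at distance at least $\delta$ from $0$ and from the informative eigenvalues of $M$.
\end{corollary}

\begin{proof}
The eigenvalue equation and Cauchy--Schwarz give
\begin{equation}\label{eq:large}
n^{-1/2}\sum_x|u(x)|\le C/|\lambda|
\end{equation}
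with high probability, so we can keep $\lambda$ in a compact set. Unless $\lambda'$ is informative, the laws in $\mathscr L_{\lambda'}$ are centered on each block. All second moments are at most $1$, so Theorem \ref{thm:main} proves the claim when $\varphi$ is constant on blocks.

In general, approximate $\sqrt n\varphi$ uniformly by a vector with finitely many values, and split the blocks accordingly. Pass to a subsequence along which the new proportions converge, and merge each piece of vanishing proportion with a larger piece of its block. The nonzero eigenvalues of $M$ are unchanged, so the first case applies.
\end{proof}

In particular, an eigenvalue of $M$ with $0<|\nu|^2\le\rho$ leaves no correlated eigenvector in the bulk.

\subsection{Nonlinear statistics}

The model is \emph{balanced} if $M\mathbf 1=M^-\mathbf 1=\rho\mathbf 1$, so that degrees give no information on the labels.

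\begin{corollary}\label{cor:nonlin}
Suppose that the model is balanced. Let $\Psi:\C\to\mathbb R$ be bounded and Lipschitz, and let $\delta>0$. The averages of $\Psi(\sqrt n\,u(x))$ over any two blocks differ by $o(1)$ in probability. This holds uniformly over the unit eigenvectors whose eigenvalue is at distance at least $\delta$ from $0$ and from the informative eigenvalues other than $\rho$.
\end{corollary}

\begin{proof}
The unlabelled tree is independent of $\sigma(o)$. Hence so are $\sqrt{v_s}\,\xi$ and $Z_{\mathbf 1}=W$. Apply Theorem \ref{thm:main} and \eqref{eq:large}.
\end{proof}

\paragraph{Two blocks.}
Take two equal blocks with $F_{11}=F_{22}=d+\nu$ and $F_{12}=F_{21}=d-\nu$, so that $M$ has eigenvalues $d$ and $\nu$. If $\nu^2\le d$, each eigenvector with eigenvalue away from zero has asymptotically the same histogram on both blocks. Yet the non-backtracking matrix of the symmetrized graph detects the blocks as soon as $2\nu^2>d$ \cite{BLM}. This factor $2$ cannot be recovered by choosing another such eigenvector, or by applying a continuous function to its entries.

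\section{Conclusion and future prospects}

We described the entries of all eigenvectors of a sparse directed block model with eigenvalue away from zero. The Gaussian mixtures which approximate the outlier eigenvectors in \cite{CS} are exact in the bulk, but there they are centered and their scale ignores the labels. Two questions remain open. One is whether $\E|\xi|^2=1$ for exact eigenvectors in the annulus. The other is the joint law of eigenvectors with different eigenvalues, or of left and right ones: Corollary \ref{cor:nonlin} treats one eigenvector at a time.

\appendix

\section{An overview of the proof of Theorem \ref{thm:main}}\label{app:overview}

\subsection{Warmup: attainable laws}

From now on $\lambda\ne0$ is fixed, $s=|\lambda|$ and $Y=A-\lambda$, on $G$ or on $T$. Vectors are scaled so that $|u|^2\le n$. The \emph{star} $\partial x$ consists of $x$ and its children; it is the support of row $x$ of $Y$. The \emph{local law} of $u$ is the law of $(G,\sigma,u)$ rooted at a uniform node.

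\begin{definition}
A law $\mathcal P$ is \textbf{attainable} at $\lambda$ if the following holds for every $\delta>0$ and every neighbourhood $O$ of $\mathcal P$ in the local weak topology. The probability that some $u$ with $|u|^2\le n$ and $|Yu|^2\le\delta n$ has its local law in $O$ does not tend to $0$.
\end{definition}

Under such a law the labelled graph is $T$, we have $Yu=0$ and $\E|u(o)|^2\le1$, and the mass transport principle holds \cite{AL}. The conditional law of $u$ given the labelled tree can then be chosen equivariantly, without reference to the root. We write $\E_T$, $H_T$, $\MI_T$ for quantities computed under this conditional law.

\begin{proposition}\label{prop:att}
If $\mathcal P$ is attainable at $\lambda$, the law of $(\sigma(o),u(o))$ belongs to $\mathscr L_\lambda$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $G$ converges locally and $|u|^2\le n$, all the pairs formed by $\lambda\in K$ and a local law lie in a fixed compact set, with probability as close to $1$ as we wish. In this set, take the closure of the pairs violating the conclusion. By Proposition \ref{prop:att}, none of its points is attainable. So each has a neighbourhood which contains an approximate eigenpair with probability $o(1)$. Finitely many of these neighbourhoods cover the closure.
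\end{proof}

\subsection{The strategy}

We add to $u$ a small Gaussian noise which almost solves the eigenvalue equation (Appendix \ref{app:field}). A counting argument shows that a noisy star reveals, on average, at least as much information on $u$ as its children reveal one by one (Appendix \ref{app:entropy}). Young's inequality gives the opposite bound, so equality holds in the limit.

When $s^2\ge\rho$, equality means that the values at the children are independent (Appendix \ref{app:out}). When $s^2<\rho$, it means that stars are Gaussian given $T$. It remains to find their variance and their mean (Appendix \ref{app:in}).

We use two classical results. First, by \cite{KS}, the number of nodes of $S_k$ with label $j$, divided by $\rho^k$, converges almost surely and in $L^2$ to $W\ell_j$. Here $\ell$ is the left Perron probability vector of $M$, and $W>0$ almost surely when $o$ has infinitely many descendants.

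Second, let $w$ be a square-integrable complex vector, $N$ an independent circular Gaussian vector with invertible covariance $\Sigma$, and $X^\gamma=w+\gamma^{-1/2}N$. By \cite{GSV},
\begin{equation}\label{eq:immse}
\MI(w;X^{\gamma_0})=\int_0^{\gamma_0}\E\big|\Sigma^{-1/2}\big(w-\E[w\mid X^\gamma]\big)\big|^2\,d\gamma .
\end{equation}

\section{A Gaussian field on the tree}\label{app:field}

\subsection{The resolvent defines a fractional matching}

For $\eta>0$ let $R=\eta^2(\eta^2+Y^*Y)^{-1}$, and let $\Xi$ be the circular Gaussian field with covariance $R$. On $T$ these are defined through the Hermitization of $Y$. This operator is almost surely essentially self-adjoint, and its resolvent entries are continuous under local convergence \cite{BL,BLS,CZ}. Put
\[
\alpha_x=\eta(\eta^2+Y^*Y)^{-1}_{xx},\qquad \beta_x=\eta(\eta^2+YY^*)^{-1}_{xx}.
\]
These numbers lie in $(0,1/\eta]$. They depend on $\lambda$ only through $s$, since on a tree $A$ and $e^{i\theta}A$ are conjugate by a diagonal unitary.

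For an edge $e=(x,y)$, let $\alpha_e$ and $\beta_e$ be the values of $\alpha_y$ and $\beta_x$ after deleting $e$. Set
\[
a_x=\eta+\sum_{e\text{ out of }x}\alpha_e,\qquad b_x=\eta+\sum_{e\text{ into }x}\beta_e.
\]
The Schur complement formula gives the cavity equations of \cite{MNR,CZ}:
\begin{equation}\label{eq:cav}
\begin{aligned}
\alpha_x&=\frac{a_x}{s^2+a_xb_x},&\qquad \alpha_e&=\frac{a_y}{s^2+a_y(b_y-\beta_e)},\\
\beta_x&=\frac{b_x}{s^2+a_xb_x},& \beta_e&=\frac{b_x}{s^2+(a_x-\alpha_e)b_x}.
\end{aligned}
\end{equation}
Given $\sigma(o)$, the variables $a_o-\eta$ and $b_o-\eta$ are independent Poisson sums as in \eqref{eq:rde}. Define
\[
p_{xx}=\frac{s^2}{s^2+a_xb_x},\qquad p_{xy}=\frac{\alpha_e\beta_e}{1+\alpha_e\beta_e}=\alpha_e\beta_x=\beta_e\alpha_y .
\]
From \eqref{eq:cav}, with $y\in\partial x$ in the last identity,
\begin{equation}\label{eq:match}
\sum_{y\in\partial x}p_{xy}=1-\eta\beta_x,\qquad \sum_{x:\,y\in\partial x}p_{xy}=1-\eta\alpha_y,\qquad p_{xy}(1-p_{xy})=|Y_{xy}|^2\beta_x\alpha_y .
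\end{equation}

If row $x$ of $Y$ is omitted, the values of $\Xi$ on $\partial x$ become independent. Their variances are $\eta\alpha_e$ at the children and $\eta/b_x$ at $x$. Restoring the row is a rank-one change of $R^{-1}$, and the Sherman--Morrison formula shows that
\begin{equation}\label{eq:cov}
(Y_{xy}\Xi(y))_{y\in\partial x}\ \text{ has covariance }\ \frac{\eta}{\beta_x}\big(\diag(p)-pp^\top\big),\qquad p=(p_{xy})_{y\in\partial x}.
\end{equation}
In particular $\E_T|(Y\Xi)(x)|^2\le\eta^2$.

\subsection{The entropy of the field}

Let $\mu_s$ be the expected spectral measure of $Y^*Y$ at the root of $T$. Put
\[
L_\eta(s)=\int\log(\eta^2+z)\,d\mu_s(z),\qquad \varepsilon_\eta=\int\frac{\eta^2}{\eta^2+z}\,d\mu_s(z)=\eta\E\alpha_o=\eta\E\beta_o .
\]
Along any sequence of graphs with $O(n)$ edges converging locally to $T$, we have $\frac1n\log\det(\eta^2+Y^*Y)\to L_\eta(s)$. For $G$ this also holds in mean.

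\begin{lemma}\label{lem:det}
As $\eta\to0$ we have $\varepsilon_\eta\to0$, and $L_\eta(s)\to\log s^2$ if $s^2\ge\rho$. Moreover, for every $\eta>0$,
\begin{equation}\label{eq:bethe}
\E\Big[H_T(\Xi_{\partial o})-\sum_{o\to y}H_T(\Xi(y))\Big]=\log(\pi\mathrm e\eta^2)-L_\eta(s).
\end{equation}
\end{lemma}

\begin{proof}
By Jensen's formula, the mean of $\frac1n\log|\det(A-\lambda)|^2$ on the circle $|\lambda|=s$ is at least $\log s^2$. Hence $L_\eta(s)\ge\log s^2$ for all $\eta$. This forces $\mu_s(\{0\})=0$, that is, $\varepsilon_\eta\to0$.

We next check the Bethe formula
\begin{equation}\label{eq:bethe2}
L_\eta(s)=\E\log(s^2+a_ob_o)-\E\sum_{e\text{ out of }o}\log(1+\alpha_e\beta_e).
\end{equation}
Both sides are $\log\eta^2+o(1)$ as $\eta\to\infty$. The $\eta$-derivatives of $\alpha_e$ and $\beta_e$ are bounded by $\eta^{-2}$, and the right side has derivative
\[
\E[\beta_oa_o'+\alpha_ob_o']-\E\sum_{e=(o,y)}(\beta_o\alpha_e'+\alpha_y\beta_e').
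\]
By mass transport this is $\E[\alpha_o+\beta_o]=\partial_\eta L_\eta$, which proves \eqref{eq:bethe2}. By \eqref{eq:cov}, the restriction of $R$ to $\partial o$ has determinant $\frac{\eta^2}{s^2+a_ob_o}\prod_e\eta\alpha_e$, while $R_{yy}=\eta\alpha_e/(1+\alpha_e\beta_e)$ for a child $y$. This gives \eqref{eq:bethe}.

If $s^2>\rho$, the bounds $\alpha_o\le a_o/s^2$ and $\beta_o\le b_o/s^2$ imply that $\E\alpha_o$ and $\E\beta_o$ are $O(\eta)$. Then $\E[a_ob_o]\to0$, and \eqref{eq:bethe2} gives $L_\eta(s)\to\log s^2$. Finally, $\det(\eta^2+Y^*Y)$ is a sum of squared moduli of polynomials in $\lambda$, so its logarithm is subharmonic. Therefore $L_\eta$ is nondecreasing in $s$, and the case $s^2=\rho$ follows.
\end{proof}

\subsection{Inside the bulk, the matching stays fractional}

\begin{lemma}\label{lem:bulk}
Let $s^2<\rho$. There are a sequence $\eta\to0$ and numbers $t=t(\eta)$, with $\eta t\to0$ and $\eta/t\to0$, such that $(T,(\alpha_e/t,\,t\beta_e)_e)$ converges in law. The limits $\bar\alpha_e,\bar\beta_e$ are finite and solve \eqref{eq:cav} with $\eta=0$. Almost surely, $\bar a_x>0$ if and only if $x$ has infinitely many descendants, and $\bar b_x>0$ if and only if $x$ has infinitely many ancestors.
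\end{lemma}

\begin{proof}
Let $\alpha$ and $\beta$ be \emph{independent} copies of $\alpha_o$ and $\beta_o$. An upper $c$-quantile of a variable $X$ is a number $m$ with $\PP(X>m)\le c\le\PP(X\ge m)$.

\emph{Step 1: $\alpha\beta$ is tight as $\eta\to0$.} Otherwise, for some $c>0$ and along some sequence, upper $c$-quantiles $t_1,t_2$ of $\alpha,\beta$ satisfy $t_1t_2\to\infty$. Cut $[-\log t_2,\log t_1]$ into a diverging number of intervals of diverging length. One of them has vanishing mass under the laws of $\log\alpha$ and $-\log\beta$; let $\log t$ be its midpoint. Then $|\log(\alpha/t)|$ and $|\log(t\beta)|$ diverge in probability. Since $t_1,t_2\le1/\eta$, both $\eta t$ and $\eta/t$ tend to $0$.

Call $e$ \emph{$\alpha$-large} if $\alpha_e>t$, and \emph{$\beta$-large} if $\beta_e>1/t$. Let $N_x^+$ count the $\alpha$-large edges out of $x$, and $N_x^-$ the $\beta$-large edges into $x$. At the root and given its label, these are independent Poisson variables with means bounded below.

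The following holds near the root, outside an event of probability $o(1)$. The ratio $a_x/t$ diverges if $N_x^+\ge1$ and vanishes otherwise, and likewise for $tb_x$ and $N_x^-$. So by \eqref{eq:cav}, an edge $e=(x,y)$ is
\begin{itemize}
\item $\alpha$-large if and only if $N_y^+\ge1$ and no other edge into $y$ is $\beta$-large;
\item $\beta$-large if and only if $N_x^-\ge1$ and no other edge out of $x$ is $\alpha$-large.
\end{itemize}
Consider the disjoint sets of nodes
\[
B_1=\{N^+\ge1,\ N^-=0\},\qquad B_2=\{N^+\ge2,\ N^-\ge1\}.
\]
An $\alpha$-large edge out of a node of $B_1\cup B_2$ is not $\beta$-large, so it ends in $B_1$. Send mass $p_{xy}$ along each such edge. By \eqref{eq:match}, a node $x\in B_1\cup B_2$ sends $1-p_{xx}-o(1)$, and a node $y\in B_1$ receives at most $1-p_{yy}$. Mass transport gives $\E[1-p_{oo};\,o\in B_2]\to0$. But $p_{oo}\to0$ on $\{o\in B_2\}$, whose probability is bounded below. This is a contradiction.

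\emph{Step 2: $\alpha\beta$ does not tend to $0$ in probability.} For one block, this is Proposition 8 of \cite{CZ}. Suppose that it does. Choose $\delta>0$ with $(1-\delta)\rho>\max(1,s^2+\delta)$, and let $B$ be an upper $(\delta\min_i\omega_i)$-quantile of $b_o$. Since also $\eta\alpha\to0$, we get $B\alpha\to0$ in probability.

Let $z_i=\E_i\min(B\alpha_o,\delta)>0$ and $S=\sum_{e\text{ out of }o}\min(B\alpha_e,\delta)$. On the event $\{b_o\le B\}$ we have $B\alpha_o\ge S/(s^2+S)$, so
\[
z_i\ge\frac{1-\delta}{\max(1,s^2+\delta)}\,\E_i\min(S,\delta).
\]
Write $\min(S,\delta)=S\min(1,\delta/S)$. The Mecke formula for Poisson processes gives
\[
\E_i\min(S,\delta)\ge(Mz)_i\,\E_i\frac{\delta}{\delta+S}=(1-o(1))(Mz)_i.
\]
Pairing these inequalities with $\ell$ contradicts the choice of $\delta$.

\emph{Step 3: the limit.} Along some sequence, $\PP(\alpha\beta\ge c)\ge2c$ for a fixed $c>0$. Let $t$ be an upper $c$-quantile of $\alpha$. Then $\PP(\alpha\ge t)\ge c$ and $\PP(\beta\ge c/t)\ge c$. By Step 1, $\alpha/t$ and $t\beta$ are tight. Since $\varepsilon_\eta\to0$, both $\eta t$ and $\eta/t$ vanish. We can therefore pass to the limit in \eqref{eq:cav} along a subsequence.

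In the limit, $\bar a_x>0$ if and only if some child has $\bar a_y>0$. So $\bar a_x>0$ implies that $x$ has infinitely many descendants. The numbers $z_i=\PP_i(\bar a_o>0)$ are not all zero and solve $z_i=1-e^{-(Mz)_i}$. They are thus the survival probabilities, and the two events agree almost surely. The same proof applies to $\bar b$.
\end{proof}

We fix this sequence once for each $s$. Bars denote the limiting quantities. The limit is unimodular, but we do not yet know that it is a function of $T$.

\section{The entropy inequality}\label{app:entropy}

The counting argument below is in the spirit of \cite{BC,BS,BBS}.

\subsection{Colours and types}

Fix $h\ge0$. In a labelled directed multigraph, cut each edge into a tail half and a head half. Each half-edge sends a message to its partner in rounds $0,\dots,h$. In round $0$ it sends the label of its node. In round $k+1$ it sends its previous message, together with the multiset of the pairs (tail or head, message received in round $k$) over the other half-edges of its node. A multiset with more than $h$ elements is replaced by a blank symbol.

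The \emph{colour} $c(e)$ is the pair of last messages sent by the tail and by the head of $e$. There are finitely many colours. Order the edges uniformly at random. The \emph{type} $\tau(x)$ consists of $\sigma(x)$, the multiset of colours of the edges into $x$, and the ordered list of colours of the edges out of $x$. Children are listed in the same order.

Colours have two properties. By induction on the rounds, permuting the heads among edges of the same colour changes no message, hence no colour and no type. Also, as $h\to\infty$, the $\sigma$-field of $\tau(o)$ increases to that of $T$ with the children of $o$ ordered.

Let $\mathcal P$ be attainable, and let $U=u+\Xi$, with $\Xi$ independent of $u$ given $T$. Let $\nu_c$ be the law of $U$ at the head of a typical edge of colour $c$. It is the probability measure proportional to $\E\sum_{o\to y}\mathbf 1_{c(o,y)=c}\,\delta_{U(y)}$.

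\begin{proposition}\label{prop:ent}
For all $\eta>0$ and $h\ge0$,
\begin{align}
\log(\pi\mathrm e\eta^2)-L_\eta(s)&\le H(U_{\partial o}\mid\tau(o))-\E\sum_{o\to y}H(\nu_{c(o,y)}),\label{eq:enth}\\
\log(\pi\mathrm e\eta^2)-L_\eta(s)&\le\E\Big[H_T(U_{\partial o})-\sum_{o\to y}H_T(U(y))\Big].\label{eq:entT}
\end{align}
\end{proposition}

\subsection{Proof of Proposition \ref{prop:ent}}

\paragraph{Discretization.}
Let $Q$ be $U$ rounded down to the lattice $\Delta\mathbb Z^2$, with $\Delta$ dyadic. Write $H_1-H_2$ for the right side of \eqref{eq:enth} with $Q$ in place of $U$. Both terms are finite, because $\E\sum_{y\in\partial o}\log(2+|U(y)|)<\infty$ by mass transport. We will show that
\begin{equation}\label{eq:disc}
\log(\pi\mathrm e\eta^2)-L_\eta(s)-2\log\Delta\le H_1-H_2 .
\end{equation}

Fix a small $\delta>0$. Let $g(z)\propto(1+|z|)^{-3}$ be a probability on the lattice. For a type $\tau$ with out-degree $k$, put
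\[
g_\tau=(1-\delta)\,\mathrm{Law}(Q_{\partial o}\mid\tau(o)=\tau)+\delta g^{\otimes(k+1)},
\]
with $g_\tau=g^{\otimes(k+1)}$ if $\tau$ has probability zero. Then $-\E\log g_{\tau(o)}(Q_{\partial o})\le H_1+2\delta$. Choose also a map $\phi$ from the lattice to a finite set, such that replacing $Q$ by $\phi(Q)$ lowers $H_2$ by at most $\delta$.

Given a finite graph and a lattice vector $Q$, let $m_{c,z}$ count the edges of colour $c$ whose head has $\phi(Q)=z$, and let $m_c=\sum_zm_{c,z}$. Call $Q$ \emph{good} if
\[
\prod_xg_{\tau(x)}(Q_{\partial x})\ge e^{-n(H_1+3\delta)}\qquad\text{and}\qquad\prod_c\frac{m_c!}{\prod_zm_{c,z}!}\ge e^{n(H_2-2\delta)}.
\]

\paragraph{There are few good vectors on average.}
Consider the multigraph with independent Poisson edge multiplicities, of mean $F_{ij}/(n-F_{ij})$ between labels $i$ and $j$. Conditioned on having no repeated edge, it is $G$, and this event has probability bounded below.

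View the multigraph as a randomly ordered list of edges. The probability of a list depends only on the label pairs of its edges. It is thus invariant under the group permuting heads within colours. Given its orbit, the list is obtained by matching tails and heads uniformly within each colour.

Fix an orbit. The array $(Q_{\partial x})_x$ assigns a value to each node and to each tail half-edge. It determines $Q$, and whether $Q$ is good. Since the $g_\tau$ are probabilities, at most $e^{n(H_1+3\delta)}$ arrays are good. An array comes from a vector only if each tail is matched to a head with the same value. This has probability at most $\prod_c(\prod_zm_{c,z}!)/m_c!$. Hence the expected number of good vectors of $G$ is at most
\begin{equation}\label{eq:few}
Ce^{n(H_1-H_2+5\delta)}.
\end{equation}

\paragraph{An eigenvector gives many good vectors.}
By attainability and a diagonal argument, the following event has probability at least $1/n$ along a subsequence: $\sum_x\deg(x)^3\le Cn$, and $G$ carries a vector $u$ with $|u|^2\le n$ whose local law is within $o(1)$ of $\mathcal P$. Fix such $G$ and $u$, and sample the edge order and $\Xi$.

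The covariances of $\Xi$ converge locally. The neighbourhoods of two independent uniform nodes carry asymptotically independent fields, since $\sum_{x,y}|R_{xy}|^2\le n$. So the local law of $u+\Xi$ converges in probability to that of $U$. The same holds after rounding, since $U(o)$ has a density.

We have $-\log g_{\tau(x)}(Q_{\partial x})\le C\sum_{y\in\partial x}\log(2+|Q(y)|)$. The mean square over $x$ of this bound stays bounded, by the bound on the degrees and $|Q|^2=O(n)$. This gives uniform integrability. With Stirling's formula, we conclude that the rounding of $u+\Xi$ is good with probability tending to $1$.

The density of $u+\Xi$ is $\pi^{-n}(\det R)^{-1}e^{-\Xi^*R^{-1}\Xi}$, and $\Xi^*R^{-1}\Xi\ge(1-\delta)n$ with high probability. A set of probability $1/2$ therefore has volume at least $\frac13(\pi\mathrm e^{1-\delta})^n\det R$. Each lattice cell has volume $\Delta^{2n}$. So, with probability at least $1/(2n)$, the number of good vectors is at least
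\[
\exp\Big(n\big[\log(\pi\mathrm e\eta^2)-L_\eta(s)-2\log\Delta-\delta-o(1)\big]\Big).
\]
Comparing with \eqref{eq:few} and letting $\delta\to0$ proves \eqref{eq:disc}.

\paragraph{Passing to the limit.}
As $h\to\infty$, $H_1$ decreases to $\E H_T(Q_{\partial o})$ by martingale convergence. By concavity, $H_2\ge\E\sum_{o\to y}H_T(Q(y))$. This gives the discrete form of \eqref{eq:entT}.

For a vector with a density on $\C^k$, the entropy of its rounding plus $2k\log\Delta$ decreases to its differential entropy as $\Delta\to0$. Our differential entropies are bounded below by those of $\Xi$ given $T$. The latter are integrable, since $\Xi(y)$ has variance $1/(R^{-1})_{yy}\ge c_\eta/(1+\deg y)$ given all the other values. So monotone convergence applies. A star has one more node than it has children, so the terms in $\log\Delta$ cancel. This proves \eqref{eq:enth} and \eqref{eq:entT}. \qed

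\section{Eigenvectors on and outside the circle}\label{app:out}

\subsection{The martingale equation}

Consider the following equation on complex random variables $X_1,\dots,X_r$:
\begin{equation}\label{eq:lin}
\lambda X_i\overset{d}{=}\sum_{j=1}^r\ \sum_{k=1}^{\mathrm{Poi}(M_{ij})}X_{j,k},
\end{equation}
where the $X_{j,k}$ are copies of $X_j$ and everything is independent.

\begin{lemma}\label{lem:lin}
Let $(X_i)$ be a square-integrable solution of \eqref{eq:lin}.
\begin{enumerate}
\item If $s^2<\rho$, then $X_i=0$ for all $i$.
\item If $s^2=\rho$, then $X_i$ has the law of $\sqrt W\xi$ under $\PP_i$. Here $\xi$ is an independent centered Gaussian whose law does not depend on $i$, and which is circular if $\lambda\notin\mathbb R$.
\item If $s^2>\rho$, then $X_i$ has the law of $Z_f$ under $\PP_i$, where $Mf=\lambda f$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $f_i=\E X_i$ and $z_i=\E|X_i|^2$. The first two moments of a Poisson sum give $Mf=\lambda f$ and $s^2(z_i-|f_i|^2)=(Mz)_i$. Hence
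\[
(s^2-\rho)\sum_i\ell_iz_i=s^2\sum_i\ell_i|f_i|^2 .
\]
This proves the first claim, and shows that $f=0$ when $s^2=\rho$.

By iteration, $X_i$ has the law of $\lambda^{-k}\sum_{y\in S_k}X_y$ under $\PP_i$, where the $X_y$ are independent copies of $X_{\sigma(y)}$. If $s^2>\rho$, replacing each $X_y$ by its mean costs $O((\rho/s^2)^k)$ in mean square. This proves the third claim.

If $s^2=\rho$, the central limit theorem given the tree shows that $(\lambda/s)^kX_i$ converges in law to $\sqrt W\xi$, where $\xi$ has covariance $\sum_j\ell_j\mathrm{Cov}(X_j)$. Along a subsequence, $(\lambda/s)^k\to1$, so $X_i$ has this law. The limit is invariant under multiplication by $\lambda/s$. Hence $\E\xi^2=0$ unless $\lambda$ is real.
\end{proof}

\subsection{Proof of Proposition \ref{prop:att} when $s^2\ge\rho$}

We use \eqref{eq:enth} with $h=0$, so that colours are pairs of labels. Let $U_{\rm ch}$ be the list of values at the children of $o$. We have $\lambda U(o)=\sum_{o\to y}U(y)-(Y\Xi)(o)$, and the last term has variance at most $\eta^2$. Therefore
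\[
H(U(o)\mid U_{\rm ch},\tau(o))\le\log(\pi\mathrm e\eta^2/s^2).
\]
By the chain rule, \eqref{eq:enth} and Lemma \ref{lem:det},
\[
\E\sum_{o\to y}H(\nu_{c(o,y)})-H(U_{\rm ch}\mid\tau(o))\le L_\eta(s)-\log s^2\longrightarrow0 .
\]
The left side is the expected relative entropy of $\mathrm{Law}(U_{\rm ch}\mid\tau(o))$ with respect to $\bigotimes_{o\to y}\nu_{c(o,y)}$. As $\eta\to0$, $\Xi$ vanishes in probability, and relative entropy is jointly lower semicontinuous. So given $\tau(o)$, the values $u(y)$ at the children are independent. Their laws are $\nu^0_{\sigma(o)\sigma(y)}$, where $\nu^0_{ij}$ is the law of $u$ at the head of a typical edge with labels $(i,j)$.

It follows that, given $\sigma(o)$, the value $u(o)=\lambda^{-1}\sum_{o\to y}u(y)$ is independent of the numbers of in-neighbours of each label. By mass transport, $\nu^0_{ij}$ is the law of $u(o)$ under $\PP_j$, biased by the number of in-neighbours with label $i$. The bias thus has no effect. Hence the laws of $u(o)$ under the $\PP_j$ solve \eqref{eq:lin}. Lemma \ref{lem:lin} concludes, with $v_{\sqrt\rho}=W$. \qed

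\section{Eigenvectors inside the bulk}\label{app:in}

In this appendix $s^2<\rho$ and $\mathcal P$ is attainable at $\lambda$.

\subsection{Young's inequality is saturated}

Write $\MI_S=\MI_T(u_S;U_S)=H_T(U_S)-H_T(\Xi_S)$. Subtracting \eqref{eq:bethe} from \eqref{eq:entT} gives $\E\MI_{\partial o}\ge\E\sum_{o\to y}\MI_y$. Define the \emph{deficit}
\[
D_x=\sum_{y\in\partial x}(1-p_{xy})\MI_y-\MI_{\partial x}.
\]
By mass transport and \eqref{eq:match}, $\E\sum_{y\in\partial o}p_{oy}\MI_y=\E[(1-R_{oo})\MI_o]$. Hence $\E D_o\le\E[R_{oo}\MI_o]$. Now $\MI_o\le\log(1+\E_T|u(o)|^2/R_{oo})$ and $\log(1+z)\le\sqrt z$, so Cauchy--Schwarz gives
\begin{equation}\label{eq:def}
\E D_o\le\sqrt{\varepsilon_\eta}\longrightarrow0 .
\end{equation}

The inequality $D_x\ge0$ is an entropic form of the sharp Young inequality \cite{CCE}. We derive it from \eqref{eq:immse}, following the approach of \cite{VG}, because we need an exact remainder.

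Fix $T$ and $x$. For $j\in\partial x$ put $w_j=Y_{xj}u(j)$ and $p_j=p_{xj}$, so that $\sum_jw_j=0$. Let $X^\gamma=w+\gamma^{-1/2}N$, where $N$ has covariance $\Sigma=\diag(p)-pp^\top$. By \eqref{eq:cov}, observing $U_{\partial x}$ amounts to observing $X^{\gamma_0}$ with $\gamma_0=\beta_x/\eta$. On vectors with zero sum, the quadratic form of $\Sigma^{-1}$ is $\sum_j|z_j|^2/p_j$. Apply \eqref{eq:immse} to $w$ and to each $w_j$, and use Pythagoras' theorem:
\[
D_x=\sum_j\frac1{p_j}\int_0^{\gamma_0}\E_T\big|\E_T[w_j\mid X^\gamma]-\E_T[w_j\mid X_j^\gamma]\big|^2\,d\gamma .
\]
In the $j$-th term put $\gamma=\theta p_j(1-p_j)$, so that the noise in $X_j^\gamma$ has variance $1/\theta$, and call the integrand $\Delta_j(\theta)$. Then
\begin{equation}\label{eq:rem}
D_x=\sum_j(1-p_j)\int_0^{1/(|Y_{xj}|^2R_{jj})}\Delta_j(\theta)\,d\theta\ \ge0 .
\end{equation}

By \eqref{eq:def}, we can thin the sequence of Lemma \ref{lem:bulk} so that almost surely $D_x\to0$ and $R_{xx}\to0$ at every node. The limit weights $\bar p$ on a star are almost surely an accumulation point of the weights $p^\eta(T)$. Indeed, since the law of $T$ is fixed, convergence in law extends to bounded functions which are measurable in $T$ and continuous in $p$. It suffices to apply this to the distance from $p$ to a tail of the sequence $(p^\eta(T))$.

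We may therefore argue for a fixed $T$, along a subsequence on which $D_x\to0$ and $p\to\bar p$. The law of $w$ does not depend on $\eta$.

\begin{lemma}\label{lem:ind}
Suppose that $\bar p_j<1$. Let $J$ be a set of indices $k\ne j$ such that $p_k=O(p_j)$ along the subsequence. Then, given $T$, $w_j$ is independent of $\big(w_k+\frac{\bar p_k}{1-\bar p_j}w_j\big)_{k\in J}$.
\end{lemma}

\begin{proof}
By \eqref{eq:rem}, there are $\theta=\theta(\eta)\in[1,2]$ with $\Delta_j(\theta)\to0$. Let $\tilde X=(X_k+\frac{p_k}{1-p_j}X_j)_{k\in J}$. The noise in $\tilde X$ is independent of the noise in $X_j$. Its $k$-th coordinate has variance at most $p_k/(p_j(1-p_j))$, which is bounded. Extract a subsequence along which $\theta$ and the noise covariance converge.

For $\Psi$ bounded and continuous,
\[
\big|\E_T\big[(w_j-\E_T[w_j\mid X_j])\Psi(X_j,\tilde X)\big]\big|\le\|\Psi\|_\infty\sqrt{\Delta_j(\theta)}\longrightarrow0 .
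\]
The variable $\E_T[w_j\mid X_j]$ is bounded in $L^2$ and is a continuous function of $(\theta,X_j)$. So in the limit $\E_T[w_j\mid X_j,\tilde X]=\E_T[w_j\mid X_j]$.

The density of $X_j$ is smooth and positive, and the gradient of its logarithm at $z$ is $2\theta(\E_T[w_j\mid X_j=z]-z)$. The same formula holds conditionally on $\tilde X$. The conditional and unconditional densities are thus equal, and $X_j$ is independent of $\tilde X$. Dividing the characteristic functions by those of the noises gives the claim.
\end{proof}

\subsection{The stars are Gaussian}

If $x$ has finitely many descendants, then $u(x)=0$ by the eigenvalue equation, and $\bar\alpha_x=0$. A node with infinitely many descendants is in the \emph{core} if it has infinitely many ancestors, and is \emph{upstream} otherwise. It is \emph{branching} if at least two of its children have infinitely many descendants.

\paragraph{Upstream nodes.}
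By Lemma \ref{lem:bulk}, $\bar p_{xx}=1$ and $\bar p_{xy}=0$ for the children. Extract a subsequence on which the weights of the children keep the same order. By Lemma \ref{lem:ind}, the value at each child is independent of the family of values at the later children in decreasing order of weight. So \emph{the values at the children of an upstream node are independent given $T$}.

\paragraph{Branching core nodes.}
The weight $\bar p_j$ lies in $(0,1)$ for $j=x$ and for the children in the core. At the other children $w_j=0$, and we discard them. At least three indices remain, and their weights sum to $1$.

For $z=(z_j)$ with $z_j\in\mathbb R^2$, let $\psi(z)$ and $\psi_j$ be the logarithms of the characteristic functions of $w$ and $w_j$ given $T$. They are $C^2$ near $0$. Put $\bar z=\sum_k\bar p_kz_k$ and $y_j=(z_j-\bar z)/(1-\bar p_j)$. By Lemma \ref{lem:ind}, $\psi(z)-\psi_j(y_j)$ does not depend on $z_j$. Thus $\nabla_j\nabla_j\psi=\Hess\psi_j(y_j)$, and for $k\neq j$,
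\[
\nabla_k\nabla_j\psi=-\frac{\bar p_k}{1-\bar p_j}\Hess\psi_j(y_j)=-\frac{\bar p_j}{1-\bar p_k}\Hess\psi_k(y_k).
\]
Thanks to a third index, $y_j$ and $y_k$ can be varied independently. So all these Hessians are constant, and $\psi$ is quadratic near $0$. Therefore
\begin{equation}\label{eq:gauss}
\text{given $T$, $w$ is Gaussian with covariance }(\diag(\bar p)-\bar p\bar p^\top)\otimes\Gamma_x
\end{equation}
for some $2\times2$ matrix $\Gamma_x$.

\paragraph{Other core nodes.}
If a core node $x$ has only one child $y$ in the core, then $\lambda u(x)=u(y)$ and $\bar p_{xx}+\bar p_{xy}=1$. Following such children leads almost surely to a branching node. So $u(x)$ is Gaussian given $T$ on the whole core.

Put $m_x=\E_Tu(x)$, and on the core set
\[
c_x=\frac{\E_T|u(x)-m_x|^2}{\bar\alpha_x},\qquad \zeta_x=\frac{\E_T(u(x)-m_x)^2}{\bar\alpha_x}.
\]
In both cases, the last identity of \eqref{eq:match} shows that along each edge $x\to y$ of the core,
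\begin{equation}\label{eq:inv}
c_y=c_x,\qquad\zeta_y=(\lambda/s)^2\zeta_x .
\end{equation}

\subsection{The variance does not see the labels}

\begin{lemma}\label{lem:lln}
For every bounded measurable $\Psi$ there is a constant $C_\Psi$ such that $\rho^{-k}\sum_{y\in S_k}\Psi(T,y,\bar a_y)\to C_\Psi W$ in $L^1$.
\end{lemma}

\begin{proof}
Suppose first that $\Psi$ depends on $T$ only through the ball of radius $h$ around $y$. Group the terms by their ancestor in $S_{k-h-1}$. Given the first $k-h-1$ generations, the groups are independent and square-integrable, with laws depending only on the label of the ancestor. This is true for $\eta>0$, because $a_y$ is a function of the subtrees attached to the out-edges of $y$, and it passes to the limit. The claim then follows from Chebyshev's inequality and \cite{KS}.

Such functions are dense in $L^2$. If $S_k^-$ denotes the set of ancestors of $o$ at distance $k$, mass transport gives
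\[
\rho^{-k}\E\sum_{y\in S_k}|\Psi(T,y,\bar a_y)|=\rho^{-k}\E\big[|\Psi(T,o,\bar a_o)|\,|S_k^-|\big]\le C\|\Psi\|_{L^2}.
\]
The general case follows by approximation.
\end{proof}

Let $x$ be a branching core node. By \eqref{eq:gauss} and \eqref{eq:match}, the Hermitian covariance matrix of $w$ is $V=\kappa(\diag(\bar p)-\bar p\bar p^\top)$, with $\kappa=c_x/\bar\beta_x$. It is a function of $(T,x)$. If $\kappa>0$, then for three distinct indices
\[
\kappa\bar p_j=V_{jj}-V_{jk}V_{jl}/V_{kl}.
\]
The sum of the $\kappa\bar p_j$ over the children is $c_x\bar a_x$, which is therefore a function of $(T,x)$. So is the ratio $\zeta_x/c_x$, when defined. Hence, at branching core nodes, $c_x$ and $\zeta_x$ are functions of $(T,x,\bar a_x)$.

Let $\Psi_0$ be the indicator of being branching; clearly $C_{\Psi_0}>0$. For $\chi$ bounded, let $\Psi$ equal $\chi(c_x)$ at branching core nodes and $0$ elsewhere. If $o$ is in the core, then $W>0$, and \eqref{eq:inv} with Lemma \ref{lem:lln} gives $\chi(c_o)C_{\Psi_0}=C_\Psi$. So $c_o$ is a deterministic constant $c$ on the core.

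Since $|\zeta_x|\le c$, the same argument shows that $(\lambda/s)^{2k}\zeta_o$ converges to a constant. So $\zeta_o$ is a constant $\zeta$, which vanishes unless $\lambda$ is real. Let $\xi$ be the centered Gaussian with $\E|\xi|^2=c$ and $\E\xi^2=\zeta$. We have shown that for $x$ in the core,
\begin{equation}\label{eq:final}
\text{given $T$, }\ u(x)-m_x\ \text{ has the law of }\ \sqrt{\bar\alpha_x}\,\xi .
\end{equation}

The upstream descendants of a node lie in a branching process with mean matrix $M\diag(q)$. They are finitely many, since $\rho_*<1$. At an upstream node, the children carry independent values, and $s^2\bar\alpha_x=\sum_{x\to y}\bar\alpha_y$ by \eqref{eq:cav}. By induction, \eqref{eq:final} holds at every node.

If $c>0$, then \eqref{eq:final} shows that $\bar\alpha_o$ is an integrable function of $T$. The joint convergence in law of $(T,\alpha_o/t)$ then implies that $\alpha_o/t\to\bar\alpha_o$ in probability. But $\alpha_o$ does not depend on the labels, so neither does $\bar\alpha_o$. We define $v_s=\bar\alpha_o$ if some attainable law at modulus $s$ has $c>0$, and $v_s=0$ otherwise.

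\subsection{The mean vanishes}

The entropy inequality is blind to $m_x$, so we need a different argument. We delete a few rows of $Y$, and choose their number by a telescoping sum, as in the pinning lemma of \cite{Mo}.

Let $\phi$ be a function of the labelled ball of some fixed radius, with $|\phi|\le1$, and let $\varphi(x)=\phi(G,x)$. The moments $\frac1n\varphi^*(Y^*Y)^k\varphi$ converge in probability to constants. These are at most $(Ck)^{2k}$, because an undirected graph has at most $\sum_x\deg(x)^{j}$ walks of length $j$. By Carleman's criterion, $\frac1n\varphi^*R\varphi$ converges in probability to a constant $\Theta(\eta)$, which is nondecreasing in $\eta$.

\begin{lemma}\label{lem:pin}
$\Theta(\eta)\to0$ as $\eta\to0$.
\end{lemma}

\begin{proof}
Fix a small $\kappa>0$, then $\eta\le\kappa$ with $\varepsilon_\eta<\kappa^2$, and let $n$ be large. Order the nodes uniformly at random. Let $R_k$ be defined as $R$, with the rows of $Y$ indexed by the first $k$ nodes omitted. The increment $R_k-R_{k-1}$ has rank at most one, and
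\[
0\le R_k-R_{k-1}\le R_k\le I .
\]
The numbers $d_k=\varphi^*(R_k-R_{k-1})\varphi$ are nonnegative, with sum at most $n$. So there is $k\in[\kappa^2n,\kappa n]$ such that
\[
\frac kn\,\E d_k\le\frac2{\log(1/\kappa)} .
\]
For this $k$ we have $\E\tr R_k\le\E\tr R+k\le2k$.

Let $x$ be the $k$-th node and $A_x$ its row in $A$. Let $\varphi^0$ be computed as $\varphi$, after deleting the edges out of $x$; then $\E|\varphi-\varphi^0|^2\le C$. Put
\[
f=R_{k-1}\varphi,\qquad g=R_k\varphi^0 .
\]
Given the order, $A_x$ is independent of $(R_k,g)$. Hence $\E[A_xR_kA_x^*]\le C(\E\tr R_k+1)/n\le Ck/n$. We write $f-g=R_k(\varphi-\varphi^0)-(R_k-R_{k-1})\varphi$, and apply Cauchy--Schwarz to both positive forms:
\[
|A_x(f-g)|\le(A_xR_kA_x^*)^{1/2}\big(|\varphi-\varphi^0|+d_k^{1/2}\big).
\]
So $\E|A_x(f-g)|\le C/\sqrt{\log(1/\kappa)}$.

The sum of $|(Yf)(y)|^2$ over the rows kept in $R_{k-1}$ is at most $\eta^2n$. Given $G$ and the first $k-1$ nodes, $x$ is uniform among these rows. Therefore
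\begin{equation}\label{eq:approx}
\E\Big|\lambda f(x)-\sum_yA_{xy}g(y)\Big|\le\frac C{\sqrt{\log(1/\kappa)}} .
\end{equation}

Let $\nu_i^f$ and $\nu_i^g$ be the empirical laws of $f$ and $g$ on block $i$. Their second moments are bounded. They are asymptotically equal, since $\E|f-g|^2\le2\E d_k+C$ is bounded in $n$.

Given $\nu^f$, the pair $(\sigma(x),f(x))$ is a sample from the empirical law of $(\sigma,f)$, up to an error $\kappa$ in total variation. Given $x$ and $g$, the sum in \eqref{eq:approx} is asymptotically a Poisson sum with intensity $\sum_jM_{\sigma(x)j}\nu_j^g$. Let $n\to\infty$, then $\kappa\to0$, and compare the characteristic functions of the two terms of \eqref{eq:approx}, tested against bounded continuous functions of $(\sigma(x),\nu^f)$. We find that every limit in law of $\nu^f$ almost surely solves \eqref{eq:lin}.

By Lemma \ref{lem:lin}, such a limit is concentrated at $0$. As $|f|^2\le n$, it follows that $\frac1n\sum_y|f(y)|\to0$ in probability. Since $\varphi^*R\varphi\le\varphi^*R_{k-1}\varphi\le\sum_y|f(y)|$, the lemma follows.
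\end{proof}

For any vector $u$, Cauchy--Schwarz gives
\[
|\langle\varphi,u\rangle|^2\le(\varphi^*R\varphi)\big(|u|^2+\eta^{-2}|Yu|^2\big).
\]
By attainability, $|\E[\bar\phi(T,o)u(o)]|^2\le2\Theta(\eta)$ for every $\eta$. By Lemma \ref{lem:pin}, $u(o)$ is orthogonal to all bounded local functions of $T$, so $m_o=0$. Together with \eqref{eq:final}, this proves Proposition \ref{prop:att} for $s^2<\rho$. The proof of Theorem \ref{thm:main} is complete. \qed

\section{The variance profile}

We prove Theorem \ref{thm:profile}. Its first item was obtained in Appendix \ref{app:out}, so let $s^2<\rho$.

\paragraph{Localization.}
Suppose that $v_s\ne0$. Then $z_i=\E_i\bar\alpha_o$ is positive and finite. By Lemma \ref{lem:bulk}, we have $\bar\alpha_o\ge\mathbf 1_{\bar b_o=0}\,\bar a_o/s^2$, with strict inequality on the core. Hence $s^2z_i>q_i(Mz)_i$ for all $i$. Since $\diag(q)M$ has Perron eigenvalue $\rho_*$, this gives $s^2>\rho_*$.

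So $v_s=0$ when $s^2\le\rho_*$. For a unit approximate eigenvector at this modulus, all but $o(n)$ entries are then smaller than $\varepsilon/\sqrt n$. These entries carry mass at most $\varepsilon^2$. This proves the second item.

\paragraph{Existence of Gaussian approximate eigenvectors.}
Let $s^2>\rho_*$, and work along the sequence of Lemma \ref{lem:bulk}. By \eqref{eq:cav}, for any $\delta>0$,
\[
\frac{\alpha_o}t\le\mathbf 1_{tb_o\le\delta}\,\frac{a_o}{ts^2}+\frac1\delta .
\]
The numbers $q_i'=\PP_i(tb_o\le\delta)$ exceed $q_i$ by as little as we wish, once $\delta$ and then $\eta$ are small. The vector $z_i=\E_i\alpha_o/t$ is finite and satisfies
\[
z_i\le s^{-2}q_i'\big((Mz)_i+\eta/t\big)+1/\delta .
\]
Since $s^2>\rho_*$, its entries are bounded by a constant $C_0$ independent of $\eta$.

On $G$, put $u=\Xi/\sqrt{2C_0\eta t}$. With high probability, $|u|^2\le n$ and $|Yu|^2\le n\eta/(C_0t)$, where $\eta/t\to0$. Let $n\to\infty$ and then $\eta\to0$. Any limit of the local law of $u$ is attainable. Under it, $u(o)$ is a mixture of circular Gaussians with variance $\bar\alpha_o/(2C_0)$, so it is not zero. This law thus has $c>0$, and $v_s=\bar\alpha_o$. The remaining claims of the third item follow from Lemma \ref{lem:bulk}. \qed

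\end{document}
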